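# Optimal Tracking of Ill-Conditioned Costs Using Zeroth Order Oracles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimiser of a strongly convex cost on $\mathbb R^n$ drifts by at most $V$ per round. It is observed through two function values, between which the cost may change by $\delta$. We study the smallest tracking error attainable by any algorithm, for condition numbers $\kappa$ ranging from a constant to exponential in $n$. For $\delta=0$ it is $\min\{n\kappa,n^2\sqrt\kappa\}V$, up to logarithmic factors. A change between evaluations adds $(\min\{n^2\kappa,n^{5/2}\sqrt\kappa\}\delta^2V/\sigma^2)^{1/5}$, where $\sigma$ is the modulus of strong convexity. The sum is tight up to logarithmic factors outside one window of values of $\delta$, and within a further factor $n^{1/10}$ inside it. The upper bound for ill-conditioned costs comes from a method that adapts the shape of its probes. The lower bound comes from an evading source that hides its motion behind decoys.**

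***Index Terms*—Optimization algorithms, Time-varying optimization, Oracle complexity**

## I. Introduction

An agent that follows a moving source by measuring a scalar field faces a different function at every measurement. Shames, Selvaratnam and Manton [1] modelled this by letting the cost change between the two evaluations of a finite difference. Between rounds, their model restricts only the motion of the minimiser, so the shape of the cost can change freely. For a randomised descent method they proved an asymptotic tracking bound of order
$$n\kappa^2V+n\sqrt{\kappa\delta/\sigma},\tag{1}$$
and they tuned the method to minimise it.

This paper asks how well *any* algorithm can do. A method cannot learn a Hessian that is replaced in every round, so one might expect a tuned gradient scheme to be optimal. We show that this holds only up to a threshold in $\kappa$. Beyond it, the optimal dependence on $\kappa$ becomes a dependence on $\sqrt\kappa$. The threshold is $\kappa=n^2$ when the two evaluations see the same cost, and $\kappa=n$ when the change between them dominates.

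*Literature Review:* Two-point gradient estimates are analysed in [2], [3], and the quadratic price of dimension under noise is established in [4]. Drifting costs are treated through dynamic regret in [5], through tracking errors with gradient oracles in [6], [7], and by direct search in [8]. Lower bounds for exact values of one fixed function appear in [9], [10].

The closest techniques come from bandit convex optimisation. Lattimore and György [11] introduced a Newton method with Gaussian probes. Related methods attain regret $\tilde O(n^{3/2}\sqrt T)$ over $T$ rounds against adaptive adversaries [12], [13], [15]. A lower bound with dimension factor $n^{4/3}$ is proved for a fixed loss in [14], and one with factor $n^{3/2}$, up to logarithms, for adversarial losses in [15] (see the account in [13]). These results concern bounded or Lipschitz losses and a fixed comparator. They do not give the dependence of the tracking error on $\kappa$ and $V$.

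We borrow the form of the Newton update from [11] and monotone reshaping of function values from evolution strategies [18]. Hiding a minimiser from typical queries is the idea behind the constructions in [16], [17]. Our rule for moving the centre of such a construction resembles the lazy updates of [19].

*Contributions:* We prove a lower bound for all randomised algorithms in the model of [1], and upper bounds that match it as described in the abstract. The main novelty is the ill-conditioned range $\kappa>n$, where both the algorithm and the evasion strategy change. Two consequences follow. The floor in (1) that persists as $V\to0$ can be removed. Also, locating even a stationary minimiser from exact values can take about $n^3$ rounds when the shape of the cost changes.

## II. Zeroth-order oracle and optimal tracking error

Round $k$ proceeds as follows. An adversary chooses costs $f_k$ and $f_{k^+}$. The algorithm announces an estimate $x_k$, evaluates $f_k$ at one point, and then evaluates $f_{k^+}$ at a second point, which may depend on the first value. Both players may randomise. The adversary knows the algorithm and all earlier rounds, but not the algorithm's random choices in the current round.

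**Assumption 1** (Smoothness and strong convexity)**.** *Every cost belongs to the class $\mathcal F$ of $\sigma$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. We write $\kappa=L/\sigma$.*

**Assumption 2** (Bounded drift)**.** *The minimisers $z_k:=\arg\min f_{k^+}$ satisfy $\|z_{k+1}-z_k\|\le V$, where $V>0$. The point $z_0$ is fixed but unknown.*

**Assumption 3** (Bounded change between evaluations)**.** *$|f_k(x)-f_{k^+}(x)|\le\delta$ for all $x$.*

**Remark II.1.** *This is the setting of [1] with two conventions. We do not require second derivatives, and $V$ bounds the distance between successive tracked minimisers, which is how it enters the error recursion of [1]. In our lower bound $f_k$ and $f_{k^+}$ have the same minimiser.*

The algorithm knows $n,\sigma,L,V,\delta$. Define the *optimal tracking error*
$$\mathcal E^\star:=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \limsup_{k\to\infty}\mathbb E\|x_k-z_k\|.$$
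Put
$$P_0:=\min\{n\kappa,\ n^2\sqrt\kappa\},\qquad P_1:=\min\{n^2\kappa,\ n^{5/2}\sqrt\kappa\},$$
$$\mathcal E:=P_0V+\Big(\frac{P_1\delta^2V}{\sigma^2}\Big)^{1/5},\qquad \Lambda:=\log\Big(2n\kappa+\frac{\delta}{\sigma V^2}\Big).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) The bound $\mathcal E^\star\le C\Lambda^7\mathcal E$ holds unless*
$$\kappa>n\quad\text{and}\quad n^{-1/2}<\frac{\delta}{\sigma\mathcal E^2}<1.\tag{2}$$
*In the window (2), $\mathcal E^\star\le C\Lambda^7n^{1/10}\mathcal E$.*

*(b) There is an absolute constant $C_0$ such that $\mathcal E^\star\ge c\Lambda^{-3}\mathcal E$ whenever $\kappa\ge C_0$ and $n\ge C_0\Lambda$.*

The proof occupies Sections III and IV. For a target error $\varepsilon>0$, write
$$S:=\varepsilon/V,\qquad \Delta:=\delta/(\sigma\varepsilon^2).$$
When proving a bound at a given $\varepsilon$, we rescale so that $\sigma=\varepsilon=1$. Then $L=\kappa$, $V=1/S$ and $\delta=\Delta$. The function $g:=f_{k^+}-\min f_{k^+}$ satisfies
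$$g(x)\ge\tfrac12\|x-z_k\|^2,\qquad \|\nabla g\|^2\le2\kappa g.\tag{3}$$
In particular, $\sqrt g$ is $\sqrt{\kappa/2}$-Lipschitz. The Gaussian facts we use are collected in Proposition 9 (in the appendix).

## III. Tracking with spherical and ellipsoidal probes

In each round, $u,u'\sim\mathcal N(0,I_n)$ are fresh and independent. The first method is that of [1] with both evaluation points perturbed:
$$x_{k+1}=x_k-\alpha\,\frac{f_{k^+}(x_k+\eta u)-f_k(x_k+\eta u')}{\eta}\,u.\tag{4}$$

**Theorem 2.** *If $S\ge42n\kappa+n^2\kappa\Delta^2$, then (4) with $\alpha=1/(\sigma S)$ and $\eta=\varepsilon/\sqrt{n\kappa}$ gives $\limsup_k\mathbb E\|x_k-z_k\|^2\le40\varepsilon^2$.*

*Proof.* Condition on everything before $u,u'$ are drawn. Let $g_\eta(x)=\mathbb E g(x+\eta u)$ and $h(u)=g(x_k+\eta u)-g_\eta(x_k)$. The direction in (4) has mean $\nabla g_\eta(x_k)$, and its numerator is within $\Delta$ of $h(u)-h(u')$.

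The Poincaré inequality and (3) give $\mathbb Eh^2\le\mathbb E\|\nabla h\|^2\le2\kappa\eta^2g_\eta(x_k)$. Integration by parts gives
$$\mathbb E\|u\|^2h^2=n\mathbb Eh^2+2\mathbb Eh\langle u,\nabla h\rangle\le n\mathbb Eh^2+\tfrac12\mathbb E\|u\|^2h^2+2\mathbb E\|\nabla h\|^2.$$
The direction therefore has second moment at most $42n\kappa g_\eta(x_k)+3n\Delta^2/\eta^2$.

The function $g_\eta$ is convex, $g_\eta\ge g$, and $g_\eta(z_k)\le1/2$. With $e_k=\|x_k-z_k\|$ and $\alpha=V$, it follows that
$$\mathbb E\|x_{k+1}-z_k\|^2\le e_k^2-Vg_\eta(x_k)+V+3V^2n^2\kappa\Delta^2\le(1-V/2)e_k^2+4V.$$
Finally, $e_{k+1}^2\le(1+V/4)\|x_{k+1}-z_k\|^2+(1+4/V)V^2$. Hence $\mathbb Ee_{k+1}^2\le(1-V/4)\mathbb Ee_k^2+10V$. □

The second method keeps a centre $m$ and a matrix $\Sigma$, which describe an ellipsoid containing the minimiser. Three features adapt the Newton update of [11] to our problem. A logarithm absorbs abrupt changes in the scale of the cost. The matrix $\Sigma$ is inflated after each step to allow for drift, as in a Kalman filter. The first evaluation probes mainly the thin axes of the ellipsoid, and serves as a baseline for the second.

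The method runs in *epochs*. Given a starting point $m_0$ and a radius $r\ge1$, set
$$\gamma=10^{-5},\qquad s=\max\{\Delta/\gamma,\ n^{-1/2}\},\qquad\rho=\min\{1,s\},\qquad\chi=\rho/s.$$
Let $N=\max\{2,n,\kappa,r,s\}$ and $\ell=C_1\log N$, with $C_1$ a sufficiently large absolute constant. Define
$$\lambda=\frac1{16n\ell^2},\qquad\alpha=\frac{\chi}{n\ell^4},\qquad\tau^2=\frac{\gamma}{20\kappa\rho^2n\ell},\qquad\bar\Phi=16n^2\ell^3,$$
$$\nu=\frac{\gamma\alpha\chi}{2r^2},\qquad q=\frac{2\gamma\alpha\chi\lambda\tau^2}{n},\qquad T=\Big\lceil\frac{2^{12}\bar\Phi}{\alpha\chi}\Big\rceil,\qquad\varphi(D)=\log\Big(1+\frac{(D+2\gamma s)_+}{s}\Big).$$
Start from $(m,\Sigma)=(m_0,r^2I)$ and repeat the following for $T$ rounds.

1. Put $W=\Sigma(\Sigma+\tau^2I)^{-1}$ and $A=\rho\Sigma^{1/2}(I-W)$. Query $y'=m+Au'$ and then $y=m+\rho\Sigma^{1/2}u$. Set $D=f_{k^+}(y)-f_k(y')$ and $h=\varphi(D)$.
2. With $w=\Sigma^{-1/2}(x-m)$ and $b=1+\rho\lambda(n+1-\|u\|^2)$, form the quadratic
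$$Q(x)=\tfrac12\|w\|^2+\alpha h\big[b\langle u,w\rangle+\lambda(\langle u,w\rangle^2-\|w\|^2)\big]+\tfrac\nu2\|x-m_0\|^2.$$
3. Abort if $\nabla^2Q$ is not positive definite. Otherwise set $m\leftarrow\arg\min Q$ and $\Sigma\leftarrow(\nabla^2Q)^{-1}+qI$.

The output is any centre $m_k$, $k<T$, that lies within distance 4 of more than half of $m_0,\dots,m_{T-1}$.

**Lemma 3.** *Suppose that $\|z_0-m_0\|\le r$, $TV\le1$ and $V^2\le2\gamma\alpha\chi q$. With probability at least $1-1/N$, the epoch outputs a point within distance 6 of $z_0$.*

*Proof.* Let $\zeta=\Sigma_k^{-1/2}(z_k-m_k)$, and use the nonnegative potential
$$\Phi_k=\tfrac12\|\zeta\|^2+\frac{\Psi(\Sigma_k)}{2\lambda},\qquad\Psi(\Sigma)=\log\det(I+\Sigma/\tau^2).$$
Initially $\Phi_0\le n\ell/\lambda=\bar\Phi$.

*Step 1: good rounds.* Put $y^\circ=m+Au$. Call a round *good* if
$$\|u\|^2,\|u'\|^2\le n\ell,\qquad\langle u,\zeta\rangle^2\le\ell\|\zeta\|^2,\qquad\big(\sqrt{g(y^\circ)}-\sqrt{g(y')}\big)^2\le\frac{\gamma}{20n}.$$
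Since $\|A\|\le\rho\tau/2$, the difference of square roots is a centred $(\sqrt\kappa\rho\tau/2)$-Lipschitz function of $(u,u')$. By Gaussian concentration, a round is good with conditional probability at least $1-e^{-\ell/6}$.

Consider a round with $\Phi_k\le2\bar\Phi$ and $\|\Sigma_k\|\le\max\{r^2,\nu^{-1}+q\}$. Then $g(y)\le(N\ell)^C(1+\|u\|^2)$, with $C$ independent of $C_1$. If the round is good, then
$$0\le h\le\ell,\qquad|b|\le2,\qquad\lambda|\langle u,\zeta\rangle|\le\tfrac12,\qquad\kappa\|Au\|^2,\ \kappa\|Au'\|^2\le\frac\gamma{80}.\tag{5}$$
Moreover, $B:=2\alpha\lambda h(uu^\top-I)$ has norm at most $1/2$. Thus $\nabla^2Q\succeq\nu I$, the epoch does not abort, and the bound on $\|\Sigma\|$ persists.

*Step 2: change of the potential in a good round.* Let $\tilde\Sigma=(\nabla^2Q)^{-1}$ and write $\|x\|_M^2=x^\top Mx$. The inequality
$$\|x+x'\|^2_{(\tilde\Sigma+qI)^{-1}}\le\|x\|^2_{\tilde\Sigma^{-1}}+\|x'\|^2/q$$
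shows that the first term of $\Phi_{k+1}$ is at most $Q(z_k)-\min Q+V^2/(2q)$. Since $I+B\succeq I/2$, we have $\min Q\ge-\alpha^2h^2b^2\|u\|^2$.

For the second term, $\tilde\Sigma\preceq\Sigma^{1/2}(I-B+2B^2)\Sigma^{1/2}$. As $\Psi$ is increasing and concave,
$$\Psi(\Sigma_{k+1})\le\Psi(\Sigma_k)-\operatorname{tr}(WB)+2\operatorname{tr}B^2+nq/\tau^2.$$
By the choice of parameters, each of the four quantities
$$\alpha^2h^2b^2\|u\|^2+\frac{\operatorname{tr}B^2}\lambda,\qquad\frac\nu2\|z_k-m_0\|^2,\qquad\frac{V^2}{2q},\qquad\frac{nq}{2\lambda\tau^2}$$
is at most $\gamma\alpha\chi$. For the first, use the bound $5\alpha^2n\ell^3=5\alpha\chi/\ell$. Therefore
$$\Phi_{k+1}\le\Phi_k+\alpha X+4\gamma\alpha\chi,\tag{6}$$
where
$$X=h\big[b\langle u,\zeta\rangle+\lambda(\langle u,\zeta\rangle^2-\|\zeta\|^2)-u^\top Wu+\operatorname{tr}W\big].$$

*Step 3: the mean of $X$.* The bracket in $X$ equals $\langle u,v\rangle-\operatorname{div}v$ for the vector field
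$$v(u)=(1+\lambda\langle u,\zeta\rangle)(\zeta-\rho u)+\rho u-Wu.$$
Integrating by parts in $u$, with $u'$ fixed, gives $\mathbb EX=-\mathbb E[\varphi'(D)J]$, where
$$J=\big\langle\nabla g(y),\ \rho(1+\lambda\langle u,\zeta\rangle)(y-z_k)+(1-\rho)(y-y^\circ)-\rho Au\big\rangle.$$
In a good round, convexity, (3) and (5) give
$$J\ge\tfrac\rho2g(y)+(1-\rho)\big(g(y)-g(y^\circ)\big)-\rho\big(\tfrac14g(y)+2\kappa\|Au\|^2\big).$$
Since $\rho^2\ge1/n$, goodness also gives $g(y^\circ)\le(1+\rho/16)g(y')+\frac{17}{20}\gamma\rho$. Put $G=g(y)-g(y')$, so that $|D-G|\le\gamma s$. Then
$$J\ge\tfrac{3}{16}\rho\,g(y)+(1-\rho)(1+\rho/16)G-\gamma\rho.\tag{7}$$
If $\varphi'(D)\ne0$, then $G\ge-3\gamma s$ and $\varphi'(D)\le1/s$. Because $(1-\rho)s\le\rho$, (7) yields $\varphi'(D)J\ge-5\gamma\chi$ in every good round.

Call the round *far* if $\|m_k-z_k\|>1$. In a good far round, $g(y')\ge1/4$ by (3) and (5). If also $G\ge0$, then $g(y)\ge\max\{G,1/4\}$, and (7) gives
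$$\varphi'(D)J\ge\frac{\rho/64+G/16}{G+2s}\ge\frac{\chi}{128}.$$

The event $G\ge0$ has probability at least $1/4$. Indeed, $A^2\preceq\rho^2\Sigma$, so $y$ has the law of $y''+\xi$, where $y''$ is an independent copy of $y'$ and $\xi$ is an independent centred Gaussian vector. With probability at least $1/2$ we have $g(y'')\ge g(y')$. By convexity, at least one of $g(y''\pm\xi)$ is at least $g(y'')$.

Both $|X|$ and $|\varphi'(D)J|$ are always at most $(N\ell)^C(1+\|u\|)^C$. By Cauchy–Schwarz, rounds that are not good contribute at most $(N\ell)^Ce^{-\ell/12}$ to their means. For $C_1$ large, we conclude that
$$\mathbb E[X\mathbf 1_{\rm good}]\le-\frac{\chi}{512}\mathbf 1_{\rm far}+6\gamma\chi.\tag{8}$$

*Step 4: summation.* Stop when a round is not good or the potential exceeds $2\bar\Phi$. Until then, $\alpha|X|\mathbf 1_{\rm good}\le21\alpha n\ell^3=21\chi/\ell$. Also $T\le Cn^3\ell^7/\chi^2$. By the maximal Azuma inequality, the centred partial sums of $\alpha X\mathbf 1_{\rm good}$ stay below $\bar\Phi/2$ except with probability $e^{-cn\ell}$.

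Outside an event of probability $e^{-cn\ell}+Te^{-\ell/6}\le1/N$, (6) and (8) now give, by induction on $k\le T$,
$$0\le\Phi_k\le2\bar\Phi-\frac{\alpha\chi}{512}\,\#\{\text{far rounds before }k\}.$$
Here we used $10\gamma\alpha\chi T\le\bar\Phi/2$. So at most $T/4$ rounds are far, and all other centres lie within distance 2 of $z_0$. Each of these is a valid output, and every valid output is within distance 4 of one of them. □

**Theorem 4.** *There is an absolute constant $C$ such that $\mathcal E^\star\le C\varepsilon$ whenever*
$$S\ge C\Lambda^7\big[n^3(1+\Delta^2)+n^2\sqrt\kappa+n^{5/2}\sqrt\kappa\,(\Delta+\Delta^2)\big].\tag{9}$$

*Proof.* Run (4) in the even rounds. By Theorem 2, applied with drift $2V$ and a target of order $\kappa$, its mean squared error is eventually at most $r:=C\kappa^2$.

In the odd rounds run consecutive epochs with this $r$, each started from the current iterate $m_0$ of (4). Since $S\ge1$, we have $\log N\le C\Lambda$. Since $\chi^{-2}=\max\{1,s^2\}$ and $\rho\chi^{-2}=\max\{s,s^2\}$, condition (9) implies both drift conditions of Lemma 3, with $2V$ in place of $V$.

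Announce each epoch's output throughout the next epoch. Use $m_0$ instead if there is no output, or if it is farther than $7r$ from $m_0$. The minimiser moves by at most 2 in two epochs. If $e$ is the error of $m_0$, the expected error of each announcement is therefore at most
$$8+\mathbb E[(e+7r)\mathbf 1_{e>r}]+8r/N\le16+8\,\mathbb Ee^2/r,$$
which is eventually at most $C$. □

*Proof of Theorem 1(a).* Let $S_0,\Delta_0$ be the values of $S,\Delta$ at $\varepsilon=\mathcal E$, so that $S_0\ge\max\{P_0,P_1\Delta_0^2\}$. At $\varepsilon=M\mathcal E$ they become $MS_0$ and $\Delta_0/M^2$.

- If $\kappa\le n$, or if $\kappa\le n^2$ and $\Delta_0\le n^{-1/2}$, Theorem 2 applies with $M=C$.
- If $\kappa>n$ and $\Delta_0\ge1$, or if $\kappa>n^2$ and $\Delta_0\le n^{-1/2}$, the bracket in (9) is at most $5S_0$. Theorem 4 applies with $M=C\Lambda^7$.
- In the window (2) with $\kappa\le n^2$, we have $n^2\kappa\le\sqrt nP_1$. Theorem 2 applies with $M=Cn^{1/10}$.
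- In the window (2) with $\kappa>n^2$, we have $S_0\ge\sqrt{P_0P_1}\,\Delta_0=n^{9/4}\sqrt\kappa\,\Delta_0$. Theorem 4 applies with $M=C\Lambda^7n^{1/12}$. □

## IV. Limits on the localisation of an evading source

**Theorem 5.** *If $\kappa\ge C_0$, $n\ge C_0\Lambda$ and $S\le c\Lambda^{-3}(P_0+P_1\Delta^2)$, then $\mathcal E^\star\ge\varepsilon/8$.*

Theorem 1(b) follows by taking $\varepsilon$ to be the larger of $c\Lambda^{-3}P_0V$ and $(c\Lambda^{-3}P_1\delta^2V/\sigma^2)^{1/5}$.

The source uses two blocks of $d=\lfloor(n-1)/2\rfloor$ coordinates, and one further coordinate. At any time, the observed values depend only on its position in one block, which we call the *decoy*. While the agent searches for that decoy, the source prepares a fresh one, unseen, in the other block. For large $\kappa$ the decoys can be small, and hence quick to replace. Meanwhile the source escapes along the last coordinate.

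A minimiser that jumps by $\pm V$ along a fixed axis, with fresh random signs, forces error at least $V$. We may therefore assume $S\ge1$, which gives $\Delta\le e^\Lambda$.

Let $t^2=C_2\Lambda$. We choose $C_2$ large, then $C_0$ large, then $c$ small. Call the parameters *noisy* if $\Delta^2\ge t^2/d$ and $P_1\Delta^2\ge P_0$, and *exact* otherwise. With $C_3$ the absolute constant arising in Lemma 6(b), set:

| | $a$ | $K$ | $\beta$ |
|---|---|---|---|
| exact | $\min\{1/8,\ d/(t^2\sqrt\kappa)\}$ | $\kappa t^2/(16d)$ | $C_3t/(a\sqrt\kappa)$ |
| noisy | $\min\{1/8,\ \sqrt d/(t\sqrt\kappa)\}$ | $\kappa/16$ | $C_3t^2/(\Delta a\sqrt{d\kappa})$ |

Put $b=at/\sqrt d$ and $T=\lfloor d/(100\beta^2)\rfloor$. The number $a$ is the size of a decoy, and $T$ is its lifetime. By the choice of $C_0$, both $d/t^2$ and $a\sqrt\kappa$ exceed any prescribed constant. Hence
$$K\le\kappa/16,\qquad Kb^2\le1/16,\qquad\beta\le t/7,\qquad T\ge1,\qquad S\le T/(8a).\tag{10}$$
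For the last inequality in the noisy case, $T/a$ is at least a constant times $P_1\Delta^2/t^5$. In the exact case it is at least a constant times $P_0/t^4$, while $P_1\Delta^2\le Ct^2P_0$ because $P_1\le nP_0$.

### A. One round

Fix a block $\mathcal A$, a *centre* $m\in\mathcal A$, and a point $z$ with $\|z\|\le1$ whose component in $\mathcal A$ is $Z$. Write
$$\zeta=Z-m,\qquad e=\zeta/\|\zeta\|,\qquad\bar x=x_{\mathcal A}-m,\qquad\Gamma=110.$$
We define a function $H$ and offsets $o_1,o_2$ from a fresh standard Gaussian vector $\Xi$.

*Exact case.* Take $\Xi\in\mathcal A$, $\omega^2=\kappa/(16d)$, $o_1=o_2=0$, and
$$v=-\Gamma\zeta/\|\zeta\|^2+\omega(I-ee^\top)\Xi,\qquad\psi(\bar x)=\langle v,\bar x\rangle,\qquad H(x)=\theta\big(\tfrac K2\|\bar x\|^2+\psi(\bar x)\big).$$
Here $\theta(y)=y$ for $y\ge-1$, and $\theta(y)=(y+3)_+^2/4-2$ for $y\le-1$. Call $\Xi$ *moderate* if $\|\Xi\|\le2\sqrt d$.

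*Noisy case.* Take $\Xi\in\mathbb R^2$, $o_i=\Delta\Xi_i/(4t)$, and
$$v=-\Gamma\zeta/\|\zeta\|^2,\qquad\psi(\bar x)=\frac{\langle v,\bar x\rangle}{\sqrt{1+K\|\bar x\|^2}},\qquad H(x)=\tfrac K2\|\bar x\|^2+\psi(\bar x).$$
Call $\Xi$ *moderate* if $|\Xi_1|,|\Xi_2|\le2t$.

Let $y_1,y_2$ be the two queries. By a fixed sequential rule, choose orthonormal $u_1,u_2\in\mathcal A$ with $\bar y_1\in\operatorname{span}(u_1)$ and $\bar y_2\in\operatorname{span}(u_1,u_2)$. The *nominal answer* to $y_i$ is $\|y_i\|^2+H(y_i)+o_i$. Define
$$Y_i=\langle v,u_i\rangle/\omega\quad\text{(exact)},\qquad Y_i=4t\,\psi(\bar y_i)/\Delta+\Xi_i\quad\text{(noisy)}.$$
The $i$th nominal answer is a fixed function of $m$ and of $(y_j,Y_j)_{j\le i}$.

The round is *stopped* as soon as one of the following conditions fails:

- (i) before the round, $\|\zeta\|\ge a/2$;
- (ii) when $y_i$ is queried, $|\langle u_i,\zeta\rangle|\le b$;
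- (iii) when $y_i$ is answered, $|Y_i|\le t$.

**Lemma 6.** *(a) Suppose that (i) holds and $\Xi$ is moderate. There is $f\in\mathcal F$ with minimiser $z$, determined before the queries, such that the pair $f+o_1,\ f+o_2$ satisfies Assumption 3 and gives the nominal answers until the round is stopped.*

*(b) Suppose that the round has not been stopped before $y_i$ is answered. Given $Z$, $m$, the queries so far and the earlier $Y$'s, the law of $Y_i$ is $\mathcal N(\mu,1-w)$ with $|\mu|\le\beta$ and $0\le w\le\min\{\beta,1/2\}$.*

*Proof.* (a) Clearly $|o_1-o_2|\le\Delta$, and $\|v\|\le2\Gamma/a+\sqrt\kappa/2\le\sqrt\kappa$. We check the hypotheses of Lemma 8 (in the appendix).

In the exact case, let $H_0$ be the argument of $\theta$. The function $\theta$ is convex and nondecreasing, with $\theta\ge-2$, $\theta'\le1$ and $\theta''\le1/2$. Wherever $\theta''(H_0)\neq0$, we have $\|\nabla H_0\|^2=\|v\|^2+2KH_0\le\kappa$. So $H$ is convex, $H\ge-2$, and $\nabla H$ is $(K+\kappa/2)$-Lipschitz. At a query satisfying (iii), $H_0\ge-2\omega^2t^2/(2K)=-1$, so $H$ and $H_0$ have the same value and gradient there.

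In the noisy case, $\epsilon:=\|v\|/\sqrt K\le8\Gamma/(a\sqrt\kappa)\le1/6$. Differentiation gives $|\psi|\le\epsilon$, $\|\nabla\psi\|\le\|v\|$ and $\|\nabla^2\psi\|\le6\epsilon K$. So $H$ is convex, $H\ge-2$, and $\nabla H$ is $2K$-Lipschitz.

Let $x$ be a query answered without stopping. By (ii), $|\langle\bar x,\zeta\rangle|\le\sqrt2b\|\bar x\|$. In both cases, (10) gives
$$H(x)+\langle\nabla H(x),z-x\rangle+\tfrac2\kappa\|\nabla H(x)\|^2\le-\tfrac K8\|\bar x\|^2+\tfrac{17}4+\big[\psi(\bar x)+\langle\nabla\psi(\bar x),\zeta-\bar x\rangle\big].$$
In the exact case the bracket is $\langle v,\zeta\rangle=-\Gamma$. In the noisy case, with $R=\sqrt{1+K\|\bar x\|^2}$, it is
$$-\frac\Gamma R-\frac{K\langle v,\bar x\rangle\langle\bar x,\zeta-\bar x\rangle}{R^3}\le-\frac\Gamma R+2\epsilon,$$
and the right side of the previous display is then at most $5-R^2/8-\Gamma/R$. In both cases it is at most $-6$, so Lemma 8 applies.

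(b) In the noisy case $w=0$, and $|\psi(\bar y_i)|\le Cb/(a^2\sqrt K)$ gives $|\mu|\le\beta$.

In the exact case put $e_i=\langle e,u_i\rangle$ and $\mu_i=-\Gamma e_i/(\omega\|\zeta\|)$. Conditions (i) and (ii) give
$$e_i^2\le4t^2/d\le4/(a\sqrt\kappa),\qquad|\mu_i|\le16\Gamma t/(a\sqrt\kappa).$$
The law of $Y_1$ is $\mathcal N(\mu_1,1-e_1^2)$. The second query depends on $\Xi$ only through $Y_1$. Gaussian conditioning therefore gives, for $Y_2$,
$$\mu=\mu_2-\frac{e_1e_2(Y_1-\mu_1)}{1-e_1^2},\qquad w=\frac{e_2^2}{1-e_1^2}.$$
The claim follows from $|Y_1|\le t$. □

### B. The lifetime of a decoy

A *period* consists of $T$ rounds with nominal answers. The decoy $Z\sim\mathcal N(0,a^2I_d/d)$ is fixed during the period and independent of the algorithm's past. The centre starts at $m=0$ and moves whenever the algorithm is likely to violate (ii).

We describe the algorithm by the conditional law of each move given its earlier moves and answers. Let $\pi$ be the law that $(u_1,u_2)$ would have in the coming round if $Y_1$ were an independent $\mathcal N(0,1)$ variable. This law is determined by $m$ and the algorithm's past. Call a pair *revealing* if $\max_i|\langle u_i,Z-m\rangle|>b$, and put $p=e^{-t^2/10}$. Before each round, run the following loop:

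> While $\pi(\text{revealing})>p$: draw a pair from $\pi$ conditioned to be revealing, select $u\in\{\pm u_1,\pm u_2\}$ with $\langle u,Z-m\rangle>b$, replace $m$ by $m+bu$, and recompute $\pi$.

Each move decreases $\|Z-m\|^2$ by at least $b^2$, so the loop terminates.

**Lemma 7.** *A period is stopped with probability at most $CTe^{-t^2/40}$.*

*Proof.* We first bound the probability that (i) fails in a given round $k$. Let $\mathbb P$ be the law of the record up to the end of the loop preceding that round. The record consists of $Z$, the loops, the algorithm's moves and the $Y$'s. Let $\mathcal G$ be the event that no earlier round was stopped, let $M$ be the number of moves of $m$, and put
$$U=\frac{d}{2a^2}\big(\|Z\|^2-\|Z-m\|^2\big)\ge\frac{Mt^2}2.\tag{11}$$

Define a reference law $\mathbb Q$, under which $Z$ has the same law and nothing is stopped. At each test of the loop, a move is made with probability $p$, using an unconditioned pair from $\pi$ and a uniform choice of $u$. All the $Y$'s are independent $\mathcal N(0,1)$ variables. Under $\mathbb Q$ the centre is independent of $Z$, so $\mathbb E_{\mathbb Q}e^U=1$.

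Each move contributes at most $4/p^2$ to the likelihood ratio, and each exit from the loop contributes $1/(1-p)$. Hence on $\mathcal G$,
$$\frac{d\mathbb P}{d\mathbb Q}\le(4/p^2)^M(1-p)^{-T}\mathcal R,$$
where $\mathcal R$ is the product of the density ratios of the $Y$'s. By Lemma 6(b) and Proposition 9(d), each factor of $\mathcal R$ has conditional $\mathbb P$-mean at most $e^{2\beta^2}$. Thus
$$\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal G}\mathcal R]\le e^{4T\beta^2},\qquad\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G}\,e^U\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{-1}\Big]\le1.$$
We may assume $Tp\le1/2$, since otherwise the lemma is trivial. Apply Markov's inequality to both expectations. On $\mathcal G$, outside an event of probability $2p$,
$$U\le M\log(4/p^2)+1+4T\beta^2+2\log(1/p).$$
Since $\log(4/p^2)\le t^2/4$, (11) bounds the first term on the right by $U/2$. Therefore $U\le8T\beta^2+t^2\le0.09\,d$, which means $\|\zeta\|^2\ge\|Z\|^2-0.18a^2$. Also $\|Z\|^2\ge a^2/2$ except with probability $e^{-d/16}\le p$. So the period is first stopped by (i) in round $k$ with probability at most $3p$.

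Now suppose (i) holds. The loop has ended, so $u_1$ violates (ii) with probability at most $p$. If it does not, the law of $(Y_1,u_2)$ differs from the one defining $\pi$ only by the density ratio of $Y_1$. By Cauchy–Schwarz, $u_2$ then violates (ii) with probability at most $(e^{2\beta^2}p)^{1/2}\le e^{-t^2/40}$. Finally, Lemma 6(b) shows that (iii) fails with probability at most $4e^{-t^2/8}$. Sum over the $T$ rounds. □

### C. The escape

*Proof of Theorem 5.* We construct an escape of fixed length that can start after any history, and whose last round has expected error at least $1/8$. Repeating it proves the theorem. Translate coordinates so that the current minimiser is $0$.

Draw independent decoys $Z_0,Z_1,\dots$, alternating between the two blocks, and an independent uniform sign $\iota$. The agent may know the initial position exactly, so the source builds up its uncertainty gradually. Let $\varepsilon_j=\min\{1,2^jV\}$. Period $j$ uses the decoy $Z_j$, with all lengths multiplied by $\varepsilon_j$ and all values by $\varepsilon_j^2$. This scaling preserves Assumptions 1 and 3.

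The minimiser first jumps to $\varepsilon_0Z_0$. During period $j$ it moves as follows:

- its component in the active block stays at $\varepsilon_jZ_j$;
- its component in the other block moves to $\varepsilon_{j+1}Z_{j+1}$ in $T$ equal steps;
- once $\varepsilon_j=1$, its last coordinate moves towards $\iota/2$ at speed $V/2$.

The escape ends in the round in which the last coordinate reaches $\iota/2$. Its length is at most $T(\log_2S+2)+S+2\le e^{C\Lambda}$, with $C$ independent of $C_2$.

Suppose that $\|Z_j\|\le2a$ for all decoys used. The initial jump is then at most $V$, and each later step is at most $4a/T+V/2\le V$ by (10). In period $j$, the squared norm of the minimiser is at most $\varepsilon_j^2(4a^2+16a^2+1/4)\le\varepsilon_j^2$. So Lemma 6(a) supplies admissible costs, and the adversary plays them.

Declare a *failure* if a decoy has norm above $2a$, some $\Xi$ is not moderate, or a round is stopped. The conditions needed for admissibility are known before each round. From the first round that begins with a known failure, the adversary freezes the minimiser $z$ and plays $\|x-z\|^2/2$ until the scheduled end. Assumptions 1–3 thus hold on every sample path.

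Until a failure, the actual interaction coincides with the nominal one. In the nominal interaction, $Z_j$ influences nothing before period $j$, so Lemma 7 applies to every period. Together with Gaussian tail bounds for the decoys and the vectors $\Xi$, it bounds the failure probability by $e^{C\Lambda}e^{-t^2/40}\le1/2$.

Neither the nominal interaction nor its failure event depends on $\iota$. Given no failure, the final estimate is therefore at distance at least $1/2$ from the minimiser with probability at least $1/2$. The expected error is at least $1/8$. □

**Remark IV.1** (A stationary source)**.** *Let $\delta=0$, $\kappa\ge n^2$, $\Lambda=\log(2n\kappa)$ and $n\ge C_0\Lambda$, and suppose that all costs share one minimiser in the unit ball. Run a single period with the last coordinate fixed at $\iota/2$. This shows that after $cn^3/\Lambda^3$ rounds, every algorithm errs by at least $1/2$ with probability at least $1/4$. Lemma 3, after rescaling, achieves error below $1/2$ with high probability in $Cn^3\Lambda^7$ rounds. The complexity is thus cubic in $n$, up to powers of $\Lambda$. For one fixed convex function, a nearly quadratic number of exact values suffices (see [9]).*

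## V. Conclusion

The optimal tracking error in the model of [1] has two transitions in the condition number. A tuned gradient scheme is optimal up to logarithmic factors for $\kappa\le n$, and for $\kappa\le n^2$ when $\delta=0$. Past the relevant threshold, adapting the probes is polynomially better, even though the shape of the cost changes in every round.

Several questions remain open. In the window (2), our bounds differ by up to $n^{1/10}$ in addition to logarithmic factors, and we do not know whether $\mathcal E$ is the correct order there. The lower bound requires $\kappa\ge C_0$ and $n\ge C_0\Lambda$, whereas the upper bounds hold in every dimension. It also uses a source that reacts to the agent's past measurements, so costs fixed in advance may permit a smaller error.

## Appendix

The next lemma plants a minimiser while preserving prescribed values. Its use of conjugates follows smooth convex interpolation [20].

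**Lemma 8.** *Let $\sigma=1$, $\kappa\ge9$ and $\|z\|\le1$. Let $H\ge-2$ be convex with $(\kappa-2)$-Lipschitz gradient. There is $f\in\mathcal F$ with minimiser $z$ such that $f(x)=\|x\|^2+H(x)$ whenever*
$$H(x)+\langle\nabla H(x),z-x\rangle+\tfrac2\kappa\|\nabla H(x)\|^2\le-6.\tag{12}$$

*Proof.* Let
$$F_1(x)=\tfrac12\|x\|^2+H(x),\qquad F_2(x)=-3-\langle z,x\rangle+\tfrac{\kappa-1}2\|x-z\|^2.$$
Both are convex with $(\kappa-1)$-Lipschitz gradient. Their conjugates, and hence the maximum of their conjugates, are $1/(\kappa-1)$-strongly convex. So $F=(\max\{F_1^*,F_2^*\})^*$ is convex with $(\kappa-1)$-Lipschitz gradient. It lies below $F_1$ and $F_2$, and above every affine function that lies below both. Set $f=F+\|\cdot\|^2/2\in\mathcal F$.

The tangent of $F_2$ at $z$ is $-3-\langle z,x\rangle$, which lies below $F_1$ because $H\ge-2$ and $\|z\|\le1$. Hence $\nabla F(z)=-z$ and $\nabla f(z)=0$.

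Let $x$ satisfy (12), and let $l$ be the tangent of $F_1$ at $x$. Then
$$\min(F_2-l)=F_2(z)-l(z)-\frac{\|z+x+\nabla H(x)\|^2}{2(\kappa-1)}.$$
Here $F_2(z)\ge-4$ and $l(z)\le1-\|x\|^2/4+H(x)+\langle\nabla H(x),z-x\rangle$. The fraction is at most $(1+\|x\|^2)/4+2\|\nabla H(x)\|^2/\kappa$. By (12) the minimum is positive, so $F(x)=F_1(x)$. □

**Proposition 9** (Standard Gaussian facts)**.** *Let $u\sim\mathcal N(0,I_n)$, and let $h$ be locally Lipschitz with polynomially bounded gradient.*

*(a) For a polynomial vector field $v$, $\mathbb E[h(\langle u,v\rangle-\operatorname{div}v)]=\mathbb E\langle\nabla h,v\rangle$.*

*(b) $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$.*

*(c) If $h$ is 1-Lipschitz, then $\mathbb P(h-\mathbb Eh>x)\le e^{-x^2/2}$ for $x\ge0$.*

*(d) If $p_1$ and $p_0$ are the densities of $\mathcal N(\mu,1-w)$ and $\mathcal N(0,1)$, with $0\le w\le1/2$, then*
$$\int\frac{p_1^2}{p_0}=\frac{e^{\mu^2/(1+w)}}{\sqrt{1-w^2}}\le e^{\mu^2+w^2}.$$

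Part (a) is integration by parts, (b) and (c) are in [21, Chapters 3 and 5], and (d) follows by completing the square.
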